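# THE LIMITS OF PRESMOOTHING IN FUNCTIONAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The presmoothed estimator of the functional linear model is a ridge-type modification of the estimator based on functional principal components analysis (FPCA). It is motivated by the idea of smoothing the responses before fitting. We ask what this idea achieves when each response is actually replaced by a weighted average of the responses. For Gaussian curves under polynomial decay conditions, we find the largest reduction of the conditional error over all averaging rules, with its exact constant. It is the square of the FPCA variance times a power of $\log n$, whereas the ridge modification can remove a fixed fraction of the error. We also show that averaging can reproduce every ridge modification up to $4\log n/\log\log n$ components, and that the constant 4 is sharp.

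*Key words and phrases:* Functional linear regression, functional principal components analysis, local averaging, presmoothing, second order efficiency.

## 1. Introduction

Regression on a curve involves infinitely many unknowns, so some smoothing is unavoidable. One can smooth the estimator or the data on which it is computed. We compare these options in the model
$$Y=\langle\theta,X\rangle+\epsilon, \tag{1.1}$$
where $X$ and $\theta$ belong to a real separable Hilbert space $H$. The standard estimator of $\theta$ is least squares on the first $k$ empirical principal components (see Cardot, Ferraty, and Sarda (1999) and Hall and Horowitz (2007)).

Fitting a linear model to a nonparametric pilot estimate goes back to Faraldo-Roca and González-Manteiga (1987) and Cristóbal-Cristóbal, Faraldo-Roca, and González-Manteiga (1987). For kernel smoothers in fixed dimension, it can give a second order reduction of the mean square error (see also Janssen, Swanepoel, and Veraverbeke (2001)).

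Ferraty, González-Manteiga, Martínez-Calvo, and Vieu (2012) carried the idea to (1.1). Their estimator adds a constant $\alpha$ to the retained eigenvalues, and their Remark 1 interprets the construction as presmoothing the responses. However, it is derived by integrating the least squares criterion against a kernel density estimate, so the design is smoothed too. This raises a question that, to our knowledge, has not been asked. *Can the benefit of their estimator be obtained by averaging the observed responses? If not, how much can averaging gain?*

We allow all averaging weights that depend on the curves. This covers Nadaraya–Watson smoothers with any nonnegative kernel, bandwidth and semi-metric (see Ferraty and Vieu (2006)), as well as nearest neighbour rules and their iterates.

Related work concerns a given smoother. Keriven (2022) showed that Gaussian-kernel averaging shrinks Gaussian covariates by ridge-type factors when the sample size is at least exponential in the dimension. Rolf, Jordan, and Recht (2020) gave conditions under which mixing a smoother with the identity improves predictions. Biroli and Mézard (2024) found phase transitions for kernel density estimators in dimension of order $\log n$. Comparisons of principal component regression with ridge and other spectral filters are in Dhillon et al. (2013) and Kim et al. (2026), but averaging rules are not spectral filters. None of these papers determines the best gain available from averaging.

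Section 2 defines the gain. Section 3 gives a general bound, the exact asymptotics, and the critical number of components. Section 4 treats an example, and Section 5 contains comments. Proofs and technical lemmas are in the Appendix.

## 2. FPCA on Averaged Responses

Let $\{(X_i,Y_i)\}_{i=1}^n$ be independent copies of $(X,Y)$. We assume throughout that

(H.1) $X$ is centered Gaussian, and its covariance operator $\Gamma$ has an orthonormal eigenbasis $\{v_j\}$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. The error $\epsilon$ is independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$.

Let $(\hat\lambda_j,\hat v_j)$ be the eigenelements of $\Gamma_n=n^{-1}\sum_i\langle X_i,\cdot\rangle X_i$, chosen as functions of $\Gamma_n$ with $\langle\hat v_j,v_j\rangle\ge0$. For $k=k_n\le n$ and $\alpha\ge0$, the estimator of Ferraty et al. (2012) is
$$\hat\theta_k^\alpha=\sum_{j=1}^k\frac{n^{-1}\sum_i\langle X_i,\hat v_j\rangle Y_i}{\hat\lambda_j+\alpha}\,\hat v_j ,$$
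and $\hat\theta_k=\hat\theta_k^0$ is the FPCA estimator.

A *presmoother* is an $n\times n$ matrix $W$ with nonnegative entries and unit row sums, which may depend on $\mathcal X^n=\{X_1,\dots,X_n\}$. We write $\hat\theta_k^W$ for the FPCA estimator computed from the pairs $(X_i,\sum_lW_{il}Y_l)$.

Fix $u\in\{0,1\}$, let $\|x\|_u^2=\langle\Gamma_n^ux,x\rangle$, and consider the conditional error
$$\mathcal R(\hat\theta,\theta)=E_{\mathcal X^n}\|\hat\theta-\theta\|_u^2 .$$
Thus $u=0$ gives the error of estimation, and $u=1$ the error of prediction at the sample curves. Put
$$\vartheta_j=\langle\theta,\hat v_j\rangle,\qquad b_j=\hat\lambda_j^u\vartheta_j^2,\qquad w_j=\frac{\sigma^2}{n}\hat\lambda_j^{u-1},\qquad V=\sum_{j=1}^kw_j .$$
Then $\mathcal R(\hat\theta_k,\theta)=V+\sum_{j>k}b_j$. The gain of $W$ is
$$g(W,\theta)=\mathcal R(\hat\theta_k,\theta)-\mathcal R(\hat\theta_k^W,\theta).$$

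A presmoother that knows $\theta$ could average responses with nearly equal means, so something about $\theta$ must be withheld. We withhold only signs. Let $[\theta]=\{\sum_j\pm\vartheta_j\hat v_j\}$, a set on which the error of every $\hat\theta_k^\alpha$ is constant. Define
$$G(W)=\min_{\theta'\in[\theta]}g(W,\theta'),\qquad G_n=\max_WG(W),$$
and let $G_n^R=\sup_{\alpha\ge0}\{\mathcal R(\hat\theta_k,\theta)-\mathcal R(\hat\theta_k^\alpha,\theta)\}$ be the best ridge gain. For the usual smoothers, the minimum over signs can be dropped (see Corollary 1).

## 3. Efficiency of Presmoothing

### 3.1. A general bound

The first result requires no condition on the decay or spacing of the eigenvalues, or on $\theta$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n\ge2$ and $m=\lceil C\log n\rceil$. Let $B$ be the sum of all but the $m$ largest of $b_1,\dots,b_k$, and let $\omega=C(1+w_k\log n/V)^2$. Under (H.1), with probability at least $1-Cn^{-5}$,*
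$$G_n\le\frac{V^2}{V+B/\omega}.$$

**Remark 1.** Multiplying an unbiased estimator of variance $V$ by the best constant gains $V^2/(V+B)$ when the target has squared norm $B$. So, up to $\omega$, averaging does no better than a common shrinkage factor that incurs no bias on $O(\log n)$ coordinates.

### 3.2. The exact gain

Write $\theta_j=\langle\theta,v_j\rangle$. We use polynomial conditions of the type in Hall and Horowitz (2007).

(H.2) $\lambda_j\asymp j^{-a}$ and $\lambda_j-\lambda_{j+1}\ge cj^{-a-1}$, with $a>1$ and $c>0$.

(H.3) $\lambda_j^u\theta_j^2\sim c_0j^{-p}$, with $c_0>0$ and $p>1+ua$.

(H.4) $k_n\asymp n^\gamma$, with $\gamma>0$ and $s=1-\gamma(1+a-ua)>0$.

Then $V$ is of order $n^{-s}$. For measurable functions $\rho>0$ and $0\le t\le1$ on $(0,\infty)$, let
$$I_1=\tfrac12\int(\rho-1-\log\rho),\qquad I_2=\tfrac12\int\rho t^2,$$
and define
$$\kappa(p,s)=\min\Big\{\int_0^\infty x^{-p}\rho(x)^2(1-t(x))^2dx:\ I_1\le s,\ \ I_1+I_2\le1+s\Big\}. \tag{3.1}$$
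Lemma A.4 identifies a minimizer and shows that $0<\kappa(p,s)<\infty$.

**Theorem 2.** *Under (H.1)–(H.4),*
$$G_n=\frac{V^2(\log n)^{p-1}}{c_0\,\kappa(p,s)}\,(1+o_P(1)).$$

Call $W$ *invariant* if it is a measurable function of the matrix $(\langle X_i,X_l\rangle)_{i,l}$. Examples are kernel and nearest neighbour smoothers based on the norm or on the FPCA semi-metric, and smoothers with a symmetric product kernel on the FPCA scores.

**Corollary 1.** *Under (H.1)–(H.4),*
$$\sup_{W\ \mathrm{invariant}}E\,g(W,\theta)=O\big(n^{-2s}(\log n)^{p-1}\big).$$

This bound holds at $\theta$ itself, even if the kernel and bandwidth are chosen with knowledge of $\theta$.

**Corollary 2.** *Under (H.1)–(H.4), $G_n=O_P(n^{-c}G_n^R)$ for some $c>0$. If moreover $p<2a+1$ and $\gamma=1/(p+a-ua)$, which balances bias and variance, then $\mathcal R(\hat\theta_k,\theta)=O_P(G_n^R)$.*

**Remark 2.** In the last case the ridge modification removes a non-vanishing fraction of the error, and no presmoother does. This does not conflict with the second order expansions of Ferraty et al. (2012). They assume $\alpha=o(\hat\lambda_k)$, while the proof of Corollary 2 takes $\alpha$ of order $\hat\lambda_k$ in this case.

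**Remark 3.** One purpose of $\alpha$ is protection against too large a $k$. Averaging offers very little such protection. By Theorem 1, every $W$ has error at least $\frac12\min(V,B/\omega)$ at some point of $[\theta]$. Under (H.2) and (H.3), with $\log^2n\le k=o(n)$, Lemma A.3 gives $B/\omega\ge c(\log n)^{1-p}$ with probability tending to one. So if $V$ stays away from zero, averaging restores at best a logarithmic rate.

### 3.3. The critical number of components

We now take $k_n=o(\log n)$, the range in Remark 5 of Ferraty et al. (2012), and ask when $\hat\theta_k^\alpha$ is an FPCA estimator on averaged responses. We measure the discrepancy relative to the prediction variance of FPCA:
$$\mathcal D_n(\alpha)=\frac{n}{\sigma^2k}\,\min_W\ \sup_{\|\theta\|\le1}E_{\mathcal X^n}\|\hat\theta_k^W-\hat\theta_k^\alpha\|_1^2 .$$

**Theorem 3.** *Assume (H.1) and $k_n=o(\log n)$.*

*(i) If $\limsup k_n\log\log n/\log n<4$, then $\mathcal D_n(\alpha_n)\to0$ in probability, for every $\Gamma$ and every sequence $\alpha_n\ge0$.*

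*(ii) If $\liminf k_n\log\log n/\log n>4$ and $\lambda_j=q^j$ with $0<q<1$, there are $\alpha_n\to0$ and $c>0$ such that $P(\mathcal D_n(\alpha_n)\ge c)\to1$.*

**Remark 4.** The constant 4 has a geometric explanation. The standardized score vectors lie near a sphere of radius $\sqrt k$, and neighbouring vectors make an angle of about $n^{-1/k}$. Averaging therefore moves a point inwards by about $\sqrt k\,n^{-2/k}$. Favouring neighbours of larger norm compensates for this only while the displacement is below the spread of the norms, which is of order one. The balance is $k^{k/4}=n$.

## 4. An Example

Case B of Ferraty et al. (2012) has Brownian curves and $\theta(t)=\log(15t^2+10)+\cos(4\pi t)$. Integration by parts gives $\theta_j\sim\sqrt2\,\theta(0)/(\pi j)$, so (H.2) and (H.3) hold with $a=2$ and $p=2+2u$. For $k_n\asymp n^{1/4}$, Theorem 2 and Corollary 2 give the following exact orders in probability.

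| | FPCA error | Best ridge gain | Best averaging gain |
|---|---|---|---|
| Estimation | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/2}\log n$ |
| Prediction | $n^{-3/4}$ | $n^{-3/4}$ | $n^{-3/2}\log^3n$ |

## 5. Comments

Averaging the responses can imitate a perturbation of the eigenvalues when very few components are retained. At polynomial truncation levels, the two gains differ by a power of $n$. The obstacle is the averaging constraint, since an unrestricted linear transformation of the responses reproduces $\hat\theta_k^\alpha$ exactly.

The results have three limitations. The curves are Gaussian. Prediction is assessed at the sample curves. Finally, the weights do not depend on the responses, so oracle bandwidths are covered but cross-validated ones are not.

## Appendix

Below, $c$ and $C$ are positive constants that may change between lines, and powers of $\log n$ are absorbed into $n^{-c}$. We write "whp" for "with probability tending to one", $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Phi$ for the standard Gaussian measure.

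Let $U$ be the $n\times n$ matrix with entries $U_{ij}=\langle X_i,\hat v_j\rangle/\hat\lambda_j^{1/2}$, and let $U_{[d]}$ consist of its first $d$ columns. Mixing the $X_i$ by an orthogonal matrix $O$ preserves their law and $\Gamma_n$, and turns $U$ into $OU$. Hence $U/\sqrt n$ is a Haar orthogonal matrix independent of $\Gamma_n$.

For $d=O(\log^2n)$, take an independent $d\times d$ standard Wishart matrix $nS$ with $n$ degrees of freedom, and set $Z=U_{[d]}S^{1/2}$. By the polar decomposition, the rows $Z_i$ are independent $N(0,I_d)$ vectors, independent of $\Gamma_n$. By (A.9) below,
$$U_{[d]}=ZS^{-1/2},\qquad\|S-I\|\le n^{-2/5}\ \text{ whp}. \tag{A.1}$$
Given $\mathcal F=\sigma(\Gamma_n,Z)$, the other columns of $U/\sqrt n$ form a Haar basis of the orthogonal complement of the first $d$. Since $G_n$ and $\mathcal D_n$ optimize over all presmoothers, we may construct $W$ from $Z$.

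For $W\ne I$, let $\tau=1-\operatorname{tr}(W)/n$. The numbers $\pi_{il}=W_{il}/(n\tau)$, $i\ne l$, sum to one. Put
$$r_j=\sum_{i\ne l}\pi_{il}U_{ij}(U_{ij}-U_{lj}),\qquad\bar r=\frac1V\sum_{j\le k}w_jr_j,\qquad Q=\sum_{j\le k}b_jr_j^2 .$$

### A.1. Proof of Theorem 1

Order $b_1,\dots,b_k$ decreasingly, and divide the indices into consecutive blocks $J_1,J_2,\dots$ of size $m$, the last possibly incomplete. Apply Lemma A.2, with $\delta=1/4$, to the weights $w_j$ and to the indicator of each complete block. If $C$ is large, then with probability at least $1-Cn^{-5}$, for all $W\neq I$ and all complete blocks,
$$\bar r\le\sqrt\omega/2,\qquad\sum_{j\in J_h}r_j\ge m/2 .$$
By the Cauchy–Schwarz inequality,
$$\sum_{j\in J_h}b_jr_j^2\ge\frac m4\min_{j\in J_h}b_j\ge\frac14\sum_{j\in J_{h+1}}b_j ,$$
so $Q\ge B/4$. If $\bar r\le0$, (A.8) gives $G(W)\le0$. Otherwise, maximizing (A.8) over $\tau$ gives $G(W)\le V^2/(V+Q/\bar r^2)$. ∎

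### A.2. Proof of Theorem 2

Let $d=\lceil\log^2n\rceil$ and $\kappa=\kappa(p,s)$. By Lemma A.3, whp $V\asymp n^{-s}$, $w_k\asymp V/k$, and
$$b_j=\lambda_j^u\theta_j^2+O(n^{-2/5})\ \ (j\le d),\qquad\sum_{j>d}b_j\le\hat\lambda_d^u\Big(\|\theta\|^2-\sum_{j\le d}\vartheta_j^2\Big)=O(d^{1-p}). \tag{A.2}$$
Take $\beta,t,\rho,\phi$ from Lemma A.4. The Riemann sums below converge because their integrands are continuous and $O(\min(1,x^{-p}))$.

*Upper bound.* Lemma A.2 gives $\bar r\le1+o_P(1)$ uniformly in $W$. If $\tau\le V$, then (A.8) gives $G(W)\le3V^2$, which is negligible. Suppose $\tau>V$. We use a fractional moment argument familiar from the generalized random energy model of Derrida (1985).

Let $t_j=t(j/\log n)$ and $\rho_j=\rho(j/\log n)$, except that $t_j=0$ and $\rho_j=1$ for the finitely many $j$ with $\theta_j=0$. Define
$$\mathcal Z_i=\sum_{l\ne i}\exp\Big\{-\sum_{j\le d}t_jZ_{ij}(Z_{ij}-Z_{lj})\Big\}.$$
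Jensen's inequality, conditionally on $Z_i$, gives
$$E\mathcal Z_i^\beta\le n^\beta E\exp\Big\{-\beta\sum_{j\le d}(t_j-t_j^2/2)Z_{ij}^2\Big\}=n^\beta\prod_{j\le d}\rho_j^{1/2}.$$
So whp $\sum_i\mathcal Z_i^\beta\le n^{1+\beta}\log n\prod_j\rho_j^{1/2}$, an event that does not involve $W$. The marginals $\pi_i=\sum_{l\neq i}\pi_{il}$ are at most $1/(n\tau)\le Cn^{s-1}$. By (A.1) and concavity of the logarithm,
$$
\begin{aligned}
-\sum_{j\le d}t_jr_j&\le\sum_i\pi_i\log\mathcal Z_i+o(1)\le\frac1\beta\log\sum_i\pi_i\mathcal Z_i^\beta+o(1)\\
&\le\Big(1+\frac s\beta+\frac1{2\beta}\int\log\rho+o(1)\Big)\log n=-\Big(\int t\phi+o(1)\Big)\log n,
\end{aligned}
$$
where the equality is (A.10). Cauchy–Schwarz, (A.2) and (A.10) now yield
$$Q\ge\frac{(\sum_{j\le d}t_jr_j)^2}{\sum_{j\le d,\,t_j>0}t_j^2/b_j}\ge(1-o(1))\,c_0\kappa(\log n)^{1-p}.$$
Since (A.8) implies $G(W)\le V^2\max(\bar r,0)^2/Q$, the upper bound follows.

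*Lower bound, Step 1: the kernel.* We use a truncated likelihood ratio, as in soft covering arguments (see Cuff (2013)). Fix $\eta\in(0,1)$ and put $\ell=(1-\eta)\log n$. For $j\le d$, now let $t_j,\rho_j,\phi_j$ be the values of $t,\rho,\phi$ at $j/\ell$. For $j>d$, let $\phi_j=1$.

Let $P^*$ be the law of $(x,y)\in\mathbb R^d\times\mathbb R^d$ with independent pairs of coordinates, $x_j\sim N(0,\rho_j)$ and $y_j\mid x\sim N(t_jx_j,1)$. Let $\Lambda(x,y)$, $\Lambda_1(x)$ and $\Lambda_2(y)$ be its joint and marginal densities with respect to $\Phi$. With $z_j=\rho_jt_j^2\le1$,
$$
\begin{aligned}
E^*\log\Lambda_1&=\tfrac12\textstyle\sum_j(\rho_j-1-\log\rho_j)\le(s+o(1))\ell,\\
E^*\log\Lambda&=E^*\log\Lambda_1+\tfrac12\textstyle\sum_jz_j\le(1+s+o(1))\ell,\\
E^*\log\Lambda_2&=\tfrac12\textstyle\sum_j(z_j-\log(1+z_j))\le\tfrac16\sum_jz_j\le(\tfrac23+o(1))\ell .
\end{aligned}
$$
Each logarithm is a sum of independent terms with subexponential norms $O(t_j)$, and $\sum_jt_j^2=O(\log n)$. By Bernstein's inequality, the set
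$$T=\big\{\Lambda_1\le n^{s(1-\eta/2)},\ \Lambda\le n^{1+s(1-\eta/2)},\ \Lambda_2\le n^{3/4},\ |x|+|y|\le\log^2n\big\}$$
satisfies $P^*(T^c)\le n^{-c}$. For $K=\Lambda1_T$ we have $\iint K\,d\Phi\,d\Phi\le1$ and
$$K\le n^{1+s(1-\eta/2)},\qquad\int K(x,\cdot)\,d\Phi\le n^{s(1-\eta/2)},\qquad\int K(\cdot,y)\,d\Phi\le n^{3/4}. \tag{A.3}$$

*Step 2: the presmoother.* Put $B_0=c_0\kappa\ell^{1-p}$, $\tau_0=V/B_0$, and
$$W_{il}=\tau_0K(Z_i,Z_l)/n\qquad(i\ne l).$$
Let $f_i$ and $f_l'$ be the row and column sums of these off-diagonal entries, and set $W_{ii}=1-f_i$.

By Chernoff's bound, a sum of independent variables in $[0,v]$ with total mean $\mu$ exceeds $2\mu+3v\log n$ with probability at most $n^{-3}$. Conditioning on $Z_i$ or $Z_l$ and using (A.3), we get, whp,
$$\max_if_i\le n^{-c},\qquad\max_lf_l'\le n^{-c}+2\tau_0n^{3/4}. \tag{A.4}$$
In particular, $W$ is a presmoother.

For a function $F$ bounded on $T$, the variance formula for U-statistics and (A.3) give
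$$\operatorname{Var}\Big(n^{-2}\sum_{i\ne l}(KF)(Z_i,Z_l)\Big)\le C(n^{s-1}+n^{-1/4})\sup_TF^2 .$$
Apply this to $F=1$ and to the entries of $x(x-y)^\top$, whose mean under $P^*$ is $\operatorname{diag}(\phi_j)$. Let $N=n^{-1}U^\top(I-W)U$. Using $P^*(T^c)\le n^{-c}$ and (A.1), we obtain, whp,
$$\tau=\tau_0(1+O(n^{-c})),\qquad N_{jl}=\tau_0\big(\phi_j1_{\{j=l\}}+O(n^{-c})\big)\quad(j,l\le d). \tag{A.5}$$

*Step 3: the other entries of $N$.* Since $\sum_if_i=\sum_lf'_l=n\tau$, (A.4) gives
$$\|I-W\|_F^2\le2\sum_if_i^2\le n^{1-c}\tau_0 .$$
Let $U_{\cdot j}$ be a column with $j\le d$. Whp all such columns have entries bounded by $\log n$. The entries of $(I-W)U_{\cdot j}$ and $(I-W)^\top U_{\cdot j}$ are then bounded by $2f_i\log n$ and $(f_i+f'_i)\log n$, respectively. Thus
$$|(I-W)U_{\cdot j}|^2\le n^{1-c}\tau_0,\qquad|(I-W)^\top U_{\cdot j}|^2\le n^{1-c}\tau_0+n^{2-c}\tau_0^2 .$$

Write $N=\operatorname{diag}(\nu_j)+\Xi$, with $\nu_j=E(N_{jj}\mid\mathcal F)$. For $j>d$, the Haar property gives $\nu_j=(n\tau-\sum_{l\le d}N_{ll})/(n-d)$. Hence $\nu_j=\tau_0(\phi_j+O(n^{-c}))$ for all $j$.

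In the cases $j,l>d$, $\ l\le d<j$ and $j\le d<l$, the Haar property bounds $E(\Xi_{jl}^2\mid\mathcal F)$ by $C/n^2$ times the first, second and third squared norm above, respectively. Together with (A.5), this gives
$$E(\Xi_{jl}^2\mid\mathcal F)\le n^{-c}\big(\tau_0/n+\tau_0^21_{\{j\le d\}}\big)\qquad(j,l\le n). \tag{A.6}$$

*Step 4: the gain.* We have $\Xi_{jj}=0$ for $j\le d$, $n\tau_0\ge1$, and $\operatorname{tr}\Gamma_n=O_P(1)$. Also $\tau_0/V$ and $\sum_{j\le d}\hat\lambda_j^{u-1}$ are bounded by powers of $\log n$. By (A.6), each of
$$\sum_{j\le k}w_j|\Xi_{jj}|,\qquad\sum_{j\le k}w_j\sum_l\Xi_{jl}^2,\qquad\sum_{j\le k}\hat\lambda_j^{u-1}\sum_l\hat\lambda_l\Xi_{jl}^2$$
is therefore $o_P(V^2)$. So is $\sum_{j\le k}w_j\nu_j^2$. Moreover $\sum_{j\le k}w_j\nu_j\sim\tau_0V$, and (A.2) gives $\sum_{j\le k}b_j\nu_j^2\sim\tau_0^2B_0$.

Insert these estimates in (A.7), and bound the contribution of $\Xi$ to its last term by Cauchy–Schwarz. Uniformly over $\theta'\in[\theta]$,
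$$g(W,\theta')\ge(2-o_P(1))\tau_0V-(1+o_P(1))\tau_0^2B_0=(1-o_P(1))V^2/B_0 .$$
Letting $\eta\to0$ completes the proof. ∎

### A.3. Proof of Corollary 1

Changing the signs of any of the $v_j$ defines a unitary map that preserves the law of $X$ and the matrix $(\langle X_i,X_l\rangle)$. Hence, for invariant $W$, $Eg(W,\theta)=E\bar g$, where $\bar g$ is the average of $g(W,\sum_j\pm\theta_jv_j)$ over independent uniform signs.

Let $\xi$ be the matrix of true scores in Lemma A.3, and let $m=\lceil C\log n\rceil$. The sign average of the last sum in (A.7) is at least
$$\sum_{m<j\le2m}\hat\lambda_j^{u-1}\lambda_j\theta_j^2\big(n^{-1}U_{\cdot j}^\top(I-W)\xi_{\cdot j}\big)^2 .$$
Outside an event of probability $O(n^{-5})$, Lemmas A.2 and A.3 show that the bracket equals $\tau(r_j+O(n^{-1/3}))$, that $\sum_{m<j\le2m}r_j\ge m/2$, and that $\bar r\le2$. Then
$$\bar g\le4\tau V-c\tau^2(\log n)^{1-p}\le Cn^{-2s}(\log n)^{p-1}.$$

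On the exceptional event, use $\bar g\le V$. The proof of Lemma A.3 gives $V\le Cn^{-s}(1+\operatorname{tr}S_k^{-1})$. The diagonal entries of $S_k^{-1}$ are distributed as $n/\chi^2_{n-k+1}$, so $EV^2=O(k^2n^{-2s})$. By Cauchy–Schwarz, this event contributes $o(n^{-2s})$. ∎

### A.4. Proof of Corollary 2

Put $T_n=\lambda_k^2\|(\Gamma_n+\lambda_kI)^{u/2-1}\theta\|^2$, and let $T_n^0$ be the same expression with $\Gamma$ in place of $\Gamma_n$. For $\alpha=\zeta\hat\lambda_k$ with $\zeta\le1$, let $\delta_j=\alpha/(\hat\lambda_j+\alpha)$. By Lemma A.3(a), whp the ridge gain is
$$\sum_{j\le k}\{w_j\delta_j(2-\delta_j)-b_j\delta_j^2\}\ge c\zeta V-C\zeta^2T_n .$$
Hence $G_n^R\ge c\min(V,V^2/T_n)$. Also $\sum_{j>k}b_j\le CT_n$.

We claim that $T_n=O_P(T_n^0)$. For $u=1$, this follows by inverting the operator inequality in Lemma A.3(a). For $u=0$, let $x=(\Gamma+\lambda_kI)^{-1}\theta$. The same inequality gives
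$$\|(\Gamma_n+\lambda_kI)^{-1}\theta-x\|^2\le C\lambda_k^{-1}\|(\Gamma+\lambda_kI)^{-1/2}(\Gamma-\Gamma_n)x\|^2 .$$
The right side has mean at most $C(n\lambda_k)^{-1}\langle\Gamma x,x\rangle\sum_j\lambda_j/(\lambda_j+\lambda_k)=O(n^{-s})\|x\|^2$, which proves the claim.

Finally, $T_n^0\le C(k^{-2a}\sum_{j\le k}j^{2a-p}+k^{1-p})=O(n^{-c})$, so Theorem 2 gives the first assertion. Under the additional conditions, $T_n^0=O(k^{1-p})=O(n^{-s})$, which gives the second. ∎

### A.5. Proof of Theorem 3

Let $D=\operatorname{diag}(\hat\lambda_j/(\hat\lambda_j+\alpha_n))_{j\le k}$ and $L=n^{-1}(W^\top U_{[k]}-U_{[k]}D)^\top U$. The calculation in Lemma A.1 gives
$$E_{\mathcal X^n}\|\hat\theta_k^W-\hat\theta_k^{\alpha_n}\|_1^2=\Big|\sum_{l\le n}L_{\cdot l}\hat\lambda_l^{1/2}\vartheta_l\Big|^2+\frac{\sigma^2}n\|L\|_F^2,$$
and $\|L\|_F^2=n^{-1}\|W^\top U_{[k]}-U_{[k]}D\|_F^2$.

*Part (i).* Condition on $\Gamma_n$ and use (A.1) with $d=k$. Let $h=(\log n)^{-1/2}$, and choose $\eta>0$ such that $h^{-k/2}\le n^{1-2\eta}$ for large $n$.

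For a $k\times k$ matrix $A$ with $\|A\|^2\le1+h$, let $P^*$ be the law
$$x\sim N(0,I),\qquad y\mid x\sim N\big(Ax,(1+2h)I-AA^\top\big).$$
Then $y\sim N(0,(1+2h)I)$ and $E^*(x\mid y)=A^\top y/(1+2h)$. With densities denoted as in Section A.2, we have $\Lambda_1=1$ and $\Lambda\le h^{-k/2}e^{|y|^2/2}$. For each fixed integer $r\geq1$,
$$\int\Lambda_2^r\,d\Phi=\{(1+2h)^{r-1}(1-2(r-1)h)\}^{-k/2}=e^{O(kh^2)}\to1 .$$
Hence $\Lambda_2\to1$ in $L^4(\Phi)$.

Let $T=\{|x|^2\le2\eta\log n,\ |y|^2\le2\eta\log n\}$ and $K=\Lambda1_T$. Then $K\le n^{1-\eta}$, and $P^*(T^c)\le n^{-c}$ because $k=o(\log n)$. Define $W_A$ to have unit row sums and off-diagonal entries
$$\frac{K(Z_i,Z_l)}{n(1+n^{-\eta/3})}.$$
By Bernstein's inequality, its diagonal is nonnegative except with probability $n\exp(-n^{\eta/3}/3)$.

Let $\psi(y)=\Lambda_2(y)A^\top y/(1+2h)=\int x\Lambda(x,y)\,\Phi(dx)$. We claim that
$$E\Big|\sum_i(W_A)_{il}Z_i-\psi(Z_l)\Big|^2\le n^{-c}.$$
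Apart from a factor $1+O(n^{-c})$, there are three errors.

- Given $Z_l$, the off-diagonal sum has total variance at most $Cn^{-\eta}\Lambda_2(Z_l)\log n$.
- Truncation changes its conditional mean by a function of squared $L^2(\Phi)$ norm at most $E^*(\Lambda_2|x|^21_{T^c})\le n^{-c}$.
- Given $Z_l$, the weight $(W_A)_{ll}$ has mean $P^*(T^c\mid x=Z_l)+O(n^{-c})$ and variance at most $n^{-\eta}$. So $E|(W_A)_{ll}Z_l|^2\le n^{-c}$.

This proves the claim. Next, $E\psi(Z_1)Z_1^\top=A^\top$, and
$$|\psi(y)-A^\top y|^2\le2\{\Lambda_2(y)/(1+2h)-1\}^2|y|^2 .$$
The last bound does not depend on $A$ and has $\Phi$-mean $o(k)$. Markov's and Chebyshev's inequalities, followed by (A.1), therefore give
$$M_A:=n^{-1}U_{[k]}^\top W_AU_{[k]}=A^\top+O(n^{-c}),\qquad\|W_A^\top U_{[k]}-U_{[k]}A\|_F^2=o(nk).$$
These bounds hold whp simultaneously for the $2k^2$ matrices $A$ obtained by adding $\pm h/3$ to one entry of $D$.

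We now remove the remaining bias. For any nonzero $k\times k$ matrix $F$, one of these $A$ satisfies
$$\operatorname{tr}\{F^\top(M_A-D)\}\ge\big(h/3-O(k^2n^{-c})\big)\max_{j,l}|F_{jl}|>0 .$$
By the separation theorem, $D$ is a convex combination of the $M_A$. Let $W$ be the same combination of the $W_A$, chosen $\mathcal F$-measurably. The first $k$ columns of $L$ then vanish, and $\|L\|_F^2=o(k)$.

For $\|\theta\|\le1$, the squared bias is at most $\sum_{l>k}\hat\lambda_l|L_{\cdot l}|^2$. These columns are exchangeable given $\mathcal F$, so the sum has conditional mean at most $\operatorname{tr}(\Gamma_n)\|L\|_F^2/(n-k)=o_P(k/n)$. This proves (i).

*Part (ii).* Choose $\eta\in(0,1/3)$ and $\nu<1/4$ such that $d=\lfloor(1-3\eta)k\rfloor$ satisfies $\liminf\nu d\log\log n/\log n>1$. Let $\alpha_n=q^{(1-2\eta)k}$ and $J=\{j:(1-\eta)k<j\le k\}$. By Lemma A.3(a), whp $\hat\lambda_k=n^{-o(1)}$, $1-D_{jj}\le e^{-ck}$ for $j\le d$, and $D_{jj}\le e^{-ck}$ for $j\in J$.

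Consider any $W$ whose normalized discrepancy is at most one. All the following bounds are uniform over such $W$. We have $\|L\|_F^2\le k$, and taking $\theta=\hat v_j$ gives $|L_{jj}|\le n^{-1/3}$.

Let $x_i$ be the rows of $U_{[d]}$, and put $\bar x_i=x_i/|x_i|$ and $e_l=\sum_iW_{il}x_i-x_l$. Then
$$\frac1n\sum_l|e_l|^2\le4k,\qquad\frac1n\sum_le_l^\top x_l=\sum_{j\le d}(L_{jj}+D_{jj}-1)=o(1).$$
Because the rows of $W$ sum to one,
$$\frac{\sqrt d}2\sum_{i,l}W_{il}|x_i|\,|\bar x_i-\bar x_l|^2=-\sqrt d\sum_le_l^\top\bar x_l=-\sum_le_l^\top x_l+\sum_l(|x_l|-\sqrt d)\,e_l^\top\bar x_l .$$
Since $|x_l|^2/n$ has the $\mathrm{Beta}(d/2,(n-d)/2)$ law, $E(|x_l|-\sqrt d)^2\le2$. Cauchy–Schwarz gives
$$\frac1n\sum_{i,l}W_{il}|x_i|\,|\bar x_i-\bar x_l|^2=O_P(1).$$

Let $\zeta=(\log n)^{-\nu}$. By (A.1), the $\bar x_i$ are within $O(n^{-2/5})$ of independent uniform directions. A spherical cap of radius $2\zeta$ has measure at most $(2\zeta)^{d-1}=o(1/n)$. So all but $o_P(n)$ indices $i$ satisfy $|x_i|\ge\sqrt d/2$ and $\min_{l\ne i}|\bar x_i-\bar x_l|\ge\zeta$. The weights are nonnegative and $\sqrt d\,\zeta^2\to\infty$, so the last display forces $\tau=o_P(1)$.

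Finally, let $y_i=(U_{ij})_{j\in J}$. Projecting each vector $\sum_iW_{il}y_i$ on the direction of $y_l$,
$$\frac1n\sum_l\Big|\sum_iW_{il}y_i\Big|\ge\frac1n\sum_i(2W_{ii}-1)|y_i|\ge\frac1n\sum_i|y_i|-2\sqrt{\tau|J|}=(1-o_P(1))\sqrt{|J|}.$$
As $D_{jj}=o(1)$ on $J$, it follows that $\|L\|_F^2\ge(1-o_P(1))\eta k$. Hence $\mathcal D_n(\alpha_n)\ge\eta-o_P(1)$. ∎

### A.6. Technical lemmas

**Lemma A.1.** *With $N=n^{-1}U^\top(I-W)U$,*
$$g(W,\theta)=\sum_{j\le k}w_j\Big(2N_{jj}-\sum_{l\le n}N_{jl}^2\Big)-\sum_{j\le k}\hat\lambda_j^{u-1}\Big(\sum_{l\le n}N_{jl}\hat\lambda_l^{1/2}\vartheta_l\Big)^2 . \tag{A.7}$$
*If $W\ne I$, then*
$$G(W)\le2\tau V\bar r-\tau^2(V\bar r^2+Q). \tag{A.8}$$

**Proof.** The response vector is $\mathbf Y=\sum_lU_{\cdot l}\hat\lambda_l^{1/2}\vartheta_l+\boldsymbol\epsilon$. For $j\le k$,
$$\hat\lambda_j^{1/2}\langle\hat\theta_k^W,\hat v_j\rangle=n^{-1}U_{\cdot j}^\top W\mathbf Y .$$
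This has conditional bias $-\sum_lN_{jl}\hat\lambda_l^{1/2}\vartheta_l$ and variance $\sigma^2n^{-1}\sum_l(1_{\{j=l\}}-N_{jl})^2$, which gives (A.7). Now average (A.7) over the signs of the $\vartheta_l$ and discard the terms with $l\ne j$. Since $N_{jj}=\tau r_j$ and $\sum_jw_jr_j^2\ge V\bar r^2$, (A.8) follows. ∎

The next lemma is a weighted form of stochastic separation (see Grechuk, Gorban, and Tyukin (2021)).

**Lemma A.2.** *Let $c_1,\dots,c_n\ge0$ be functions of $\Gamma_n$, and let $\delta\in(0,1)$. With probability at least $1-C_\delta n^{-6}$, for all $W\ne I$,*
$$\Big|\sum_jc_j(r_j-1)\Big|\le\delta\sum_jc_j+C_\delta\log n\,\max_jc_j .$$

**Proof.** It suffices to prove the bound with $U_{ij}(U_{ij}-U_{lj})$ in place of $r_j$, for every $i\ne l$. Two rows of $U$ have the law of $(YY^\top/n)^{-1/2}Y$, where $Y$ here denotes a $2\times n$ standard Gaussian matrix. Except with probability $C_\delta e^{-c_\delta n}$, this representation gives, for all $j$,
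$$|U_{ij}(U_{ij}-U_{lj})-Y_{1j}(Y_{1j}-Y_{2j})|\le\delta(Y_{1j}^2+Y_{2j}^2)/4 .$$
The resulting upper and lower bounds are subexponential and independent over $j$, with means $1\pm\delta/2$. By Bernstein's inequality, except with probability $4n^{-8}$, their weighted sums deviate from their means by at most
$$C\Big(\log n\sum_jc_j^2\Big)^{1/2}+C\log n\max_jc_j\le\frac\delta2\sum_jc_j+C_\delta\log n\max_jc_j .$$
A union bound over the pairs completes the proof. ∎

**Lemma A.3.** *Let $\xi_{ij}=\langle X_i,v_j\rangle/\lambda_j^{1/2}$. Suppose $k=o(n)$ and $\sum_{l\ge j}\lambda_l\le Cj\lambda_j$ for all $j$. The following hold with probability $1-O(n^{-5})$.*

*(a) $\lambda_j/2\le\hat\lambda_j\le2\lambda_j$ for $j\le k$, and $\Gamma+\lambda_kI\le C(\Gamma_n+\lambda_kI)$.*

*(b) Under (H.2), for all $i\le n$ and $j\le\lceil\log^2n\rceil$, we have $|\xi_{ij}|\le\log n$ and*
$$|\hat\lambda_j/\lambda_j-1|+\|\hat v_j-v_j\|+|U_{ij}-\xi_{ij}|\le n^{-2/5}.$$

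**Proof.** We use a result of Koltchinskii and Lounici (2017). For a centered Gaussian sample with covariance $\Sigma$, let $r=\operatorname{tr}\Sigma/\|\Sigma\|$. If $z\ge1$ and $r+z\le n$, then with probability at least $1-e^{-z}$,
$$\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\sqrt{(r+z)/n}. \tag{A.9}$$

Take $z=6\log n$. Then $S_k=n^{-1}\xi_{[k]}^\top\xi_{[k]}\ge I/2$. Also, for $j\le k+1$, the compression of $\Gamma_n$ to the span of $\{v_l\}_{l\ge j}$ has norm at most $2\lambda_j$. The min–max principle gives $\hat\lambda_j\le2\lambda_j$ on this event, and $\hat\lambda_j\ge\lambda_j\lambda_{\min}(S_k)$ always.

If $x'$ is the projection of $x$ on $v_1,\dots,v_k$, then
$$\|\Gamma^{1/2}x'\|\le\sqrt2\,\|\Gamma_n^{1/2}x'\|\le\sqrt2\,\|\Gamma_n^{1/2}x\|+2\lambda_k^{1/2}\|x\| ,$$
while $\|\Gamma^{1/2}(x-x')\|\le\lambda_k^{1/2}\|x\|$. This proves (a).

For (b), (A.9) gives $\|\Gamma_n-\Gamma\|\le C(\log n/n)^{1/2}$. The relevant eigenvalues and gaps exceed a negative power of $\log n$, so the Weyl and Davis–Kahan inequalities control $\hat\lambda_j$ and $\hat v_j$. Gaussian tail bounds give $\|X_i\|\le\log n$ and $|\xi_{ij}|\le\log n$, and (b) follows. ∎

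**Lemma A.4.** *Problem (3.1) has a continuous minimizer $(\rho,t)$ with $0<t(x)\le Cx^{-p}$ and $1/\rho=1+\beta t(2-t)$, for some $\beta\in(0,1]$. The function $\phi=\rho(1-t)$ is proportional to $x^pt$, and*
$$\int t\phi=-\frac1{2\beta}\int\log\rho-1-\frac s\beta,\qquad\kappa(p,s)=\int x^{-p}\phi^2=\frac{(\int t\phi)^2}{\int x^pt^2}\in(0,\infty). \tag{A.10}$$

**Proof.** For $\beta\in[0,1]$ and $x_0>0$, define $t(x)\in(0,1)$ by
$$\frac{t\{1+\beta t(2-t)\}}{1-t}=\Big(\frac{x_0}x\Big)^p .$$
The left side increases from $0$ to $\infty$, so $t$ is well defined and $t\le(x_0/x)^p$. With $\rho$ as stated, $\phi=(x/x_0)^pt$.

Both $I_1$ and $I_2$ are proportional to $x_0$. Their ratio $I_1/I_2$ is continuous in $\beta$ by dominated convergence, and vanishes at $\beta=0$. Take $\beta=1$ if the ratio is then at most $s$, and otherwise take $\beta$ such that it equals $s$. Choose $x_0$ so that $I_1+I_2=1+s$. In both cases the pair is feasible and $I_1/\beta+I_2=1+s/\beta$.

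For any $\rho'>0$ and $t'\in[0,1]$, minimizing first in $t'$ and then in $\rho'$ shows that
$$t\rho'(1-t')+\frac{\rho'-1-\log\rho'}{2\beta}+\frac{\rho't'^2}2\ge-\frac{\log\rho}{2\beta},$$
with equality at $(\rho,t)$. Integrating the equality gives the first identity in (A.10).

Any feasible pair $(\rho',t')$ has $I_1/\beta+I_2\le1+s/\beta$. So $\phi'=\rho'(1-t')$ satisfies $\int t\phi'\ge\int t\phi$. By Cauchy–Schwarz,
$$\int x^{-p}\phi'^2\ge\frac{(\int t\phi)^2}{\int x^pt^2}=\int x^{-p}\phi^2 .$$
This proves optimality. The value is positive and finite because $0<\phi\le\min(1,(x/x_0)^p)$. ∎
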